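# The Price of Not Scanning the State Space in Infinite-Horizon Average-Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret a learner in an average-reward linear MDP must pay for a running time that does not grow with the number of states. Hong and Tewari give regret $\widetilde{\mathcal O}(H\sqrt{d^3T})$ with such a running time, where $H$ bounds the span of the optimal bias, and they propose removing a factor $\sqrt d$. Their analysis uses a normalization of the features that is usually regarded as free, although it is computed from the features of every state. We show that it is not free. Unless normalized features are supplied, every learner whose running time is independent of the number of states has regret $\Omega(\sqrt{d^3HT})$, whereas a learner that scans the state space can achieve $\widetilde{\mathcal O}(d\sqrt{HT})$. We also determine the whole trade-off. Suppose there are $S$ states, the learner may inspect the features of $Q$ of them, and the transition measures have total variation at most $B$. Then the minimax regret is $\widetilde\Theta(d\sqrt{\kappa HT})$, where $\kappa=1\vee\min\{d,\ S/(Q+1),\ \log B\}$.

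## 1 Introduction

Linear Markov decision processes (MDPs) [10] model reinforcement learning (RL) problems whose states are too numerous to list. A $d$-dimensional feature map takes the place of the list, and one hopes that neither the regret nor the running time depends on the number of states $S$. This is harder to achieve in the infinite-horizon average-reward setting, where the learner follows one trajectory and is never reset.

For that setting, Wei et al. [15] obtained regret $\widetilde{\mathcal O}(H\sqrt{d^3T})$ by solving a nonconvex fixed-point problem. Hong et al. [7] reached the same bound by value iteration, at the cost of minimizing each value function over all states. Hong and Tewari [8] replaced that minimum by one over the visited states. The best known lower bound is $\Omega(d\sqrt{HT})$ [16], and [8] ends by proposing to improve the regret by a factor $\sqrt d$.

A second pass over the state space remains in the assumptions of [8]. The features and transition measures are taken to have small norms, on the ground that a change of coordinates can always arrange this. That change of coordinates, given in [15], is computed from the features of all states. We are led to the following question.

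> *What is the best regret available to a learner that cannot afford to look at the features of most states, even to normalize them?*

We answer it up to logarithmic factors. The answer is $\sqrt{d^3HT}$, and it does not improve until the learner inspects about a $1/d$ fraction of all states. The proof has two main parts.

**Nested Hard Instances.** We place $\Theta(d)$ independent learning problems, each with $\Theta(d)$ unknowns, inside one $d$-dimensional linear MDP. The learner meets them one after another. The solution of each is written in the features of states that it has not yet reached.

**A Potential Bound without Norms.** For unnormalized features, the usual elliptical potential argument gives no uniform bound. We prove that along a trajectory of a linear MDP, a scale-invariant potential is $\widetilde{\mathcal O}(d^2)$ in expectation. Together with a Bellman test on blocks of about $H$ steps, this gives a matching upper bound.

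**Table 1.** Regret for average-reward linear MDPs, omitting constants and logarithms. Earlier bounds are quoted as stated, and our proofs use none of them.

| Result | Regret | Normalization supplied | States inspected | Time |
|---|---|---|---|---|
| FOPO [15] | $H\sqrt{d^3T}$ | yes | $0$ | exponential in $d$ |
| $\gamma$-LSCVI-UCB [7] | $H\sqrt{d^3T}$ | yes | $S$ | $\mathrm{poly}(T,S,A,d)$ |
| $\gamma$-DC-LSCVI-UCB [8] | $H\sqrt{d^3T}$ | yes | $0$ | $\mathrm{poly}(T,A,d)$ |
| **Theorem 11** | $\sqrt{d^3HT}$ | no | $0$ | exponential in $d$ |
| **Theorem 11** | $d\sqrt{HT}$ | no | $S$ | exponential in $d$ |
| Lower bound [16] | $d\sqrt{HT}$ | yes | any number | any |
| **Lower bound, Theorem 5** | $\sqrt{d^3HT}$ | no | $\le S/(2d)-1$ | any |

The scope of these results is as follows. Our lower bound, like that of [16], uses $2^{\Theta(d)}$ actions. Its instances satisfy the norm inequalities displayed in [8], but with signed measures of exponentially large total variation. Theorem 11 shows that large total variation is necessary for any such bound. Our algorithm serves to prove tightness and does not run in polynomial time.

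### 1.1 Related Work

Minimax rates are known for tabular average-reward MDPs (see [18] and its references) and, for long runs, for normalized episodic linear MDPs [6].

**Norm assumptions.** Golowich et al. [5] point out that standard proofs for linear MDPs need a bound on the total variation of the measures, and not only on their total mass. Our results show that the two conditions give different minimax rates. For online regression, Chen et al. [2] prove that nontrivial scale-invariant bounds are impossible for general sequences when $d>1$. They recover sublinear bounds when the covariate laws are dominated by a fixed measure. Our potential bound uses such domination, familiar from work on coverability [17], together with the low rank of the kernel.

**Lower bounds.** Each phase of our construction is a version of the two-state instance of [9] with the hypercube of actions used in [16]. Li et al. [11] use stages of geometrically increasing scale to gain a logarithmic factor in linear contextual bandits. The new step here is to realize many scales in one transition kernel of rank at most $d$.

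**Upper bound techniques.** We maximize the gain over a confidence set, as in [15, 19]. We test along a net of directions with empirical variances, as in [20, 21]. Checking the range of a value function only at visited states comes from [8]. The analysis draws on barycentric spanners [1], sample compression [12], sampling and repeated halving [3, 4], and the eluder pigeonhole argument [14] with its $\ell_1$ version [13].

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. Let $\mathrm{Clip}(x;a,b)=(x\vee a)\wedge b$ and $\mathrm{sgn}(0)=1$. The point mass at $x$ is $\delta_x$, and $\mathbf e_i$ is a standard basis vector. Logarithms are natural and $\iota=\log(2T)$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Infinite-Horizon Average-Reward RL

An MDP has a measurable state space $\mathcal S$ of size $S\le\infty$, a finite action set $\mathcal A$ of size $A$, a kernel $P$, and rewards $r(s,a)\in[0,1]$. From a fixed $s_1$, the learner chooses $a_t$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$, for $t\in[T]$.

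**Assumption 1 (Bellman optimality equation).** There are $J^*\in[0,1]$ and $v^*:\mathcal S\to\mathbb R$ with
$$J^*+v^*(s)=\max_a\{r(s,a)+[Pv^*](s,a)\}\quad\text{for all }s.$$
Moreover $\mathrm{sp}(v^*)=\sup v^*-\inf v^*\le H$ for a known $H\ge1$.

The regret is $R_T=\sum_{t=1}^T(J^*-r(s_t,a_t))$.

### 2.2 Linear MDPs

**Assumption 2 (Linear MDP [10]).** We have $r(s,a)=\langle\varphi(s,a),\theta\rangle$ and $P(\cdot|s,a)=\langle\varphi(s,a),\mu\rangle$, where $\theta\in\mathbb R^d$ is known and $\mu$ is a vector of $d$ unknown finite signed measures. Furthermore,
$$\|\varphi(s,a)\|_2\le1,\qquad\|\theta\|_2\le\sqrt d,\qquad\|\mu(\mathcal S)\|_2\le\sqrt d.\tag{1}$$

Write $\varphi_t=\varphi(s_t,a_t)$ and $\Phi(s)=\{\varphi(s,a):a\in\mathcal A\}$. Put $w(v)=\int v\,d\mu$, so that $Pv=\langle\varphi,w(v)\rangle$. The total variation of $\mu$ is
$$B(\mu)=\big\|(|\mu_1|(\mathcal S),\dots,|\mu_d|(\mathcal S))\big\|_2 .$$

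For a finite $\Phi\subset\mathbb R^d$, let $\|\xi\|_\Phi=\max_{\phi\in\Phi}|\langle\phi,\xi\rangle|$, with value $0$ if $\Phi$ is empty. The *maximal basis* $(b_i)$ of $\Phi$ is the basis of $\mathrm{span}\,\Phi$ of largest volume among those contained in $\Phi$, with ties broken lexicographically. It is also the maximal basis of every subset of $\Phi$ that contains it. With $h=\lceil H\rceil+4$, define
$$M(\Phi)=d\sum_ib_ib_i^\top,\qquad W(\Phi)=\Big\{w\in\mathrm{span}\,\Phi:\ \langle b_i,w\rangle\in\tfrac1{dT}\mathbb Z\cap[-2h,2h]\text{ for all }i\Big\}.$$
We abbreviate $M(\Phi(s))$ to $M(s)$.

**Lemma 1.** *Every vector of $\Phi$ is a combination of the $b_i$ with coefficients in $[-1,1]$. Consequently $\|\xi\|_\Phi^2\le\xi^\top M(\Phi)\xi\le d^2\|\xi\|_\Phi^2$. If $\|\xi\|_\Phi\le2h$, some $w\in W(\Phi)$ has $\|w-\xi\|_\Phi\le1/T$.*

*Proof.* By Cramer's rule, a larger coefficient would give a basis of larger volume. The second claim follows by Cauchy–Schwarz, and the third by rounding each $\langle b_i,\xi\rangle$. ∎

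### 2.3 Access to the Features

A *$Q$-learner* knows $\mathcal S,\mathcal A,d,H,T,\theta$ and a bound $B\ge B(\mu)$, where $B\in[\sqrt d,\infty]$. On arriving at a state $s$, it is shown $\varphi(s,\cdot)$. It may also *inspect* at most $Q$ states, chosen adaptively at any times, and is shown their features. It may randomize, and its computation is unlimited.

An algorithm that evaluates $\varphi$ as a black box, in total time independent of $S$, is a $Q$-learner for some $Q$ independent of $S$. Throughout,
$$\kappa=1\vee\min\Big\{d,\ \frac S{Q+1},\ \log B\Big\}.$$

### 2.4 Previous Work

The algorithm of [8] is a $0$-learner. Its ridge regression analysis needs $\|w(v)\|_2\le\sqrt d\,\|v\|_\infty$. This is derived there by treating the $\mu_i$ as positive measures, in which case (1) gives $B(\mu)\le\sqrt d$.

Coordinates with small $B(\mu)$ always exist. For finite $\mathcal S$, express each feature in the maximal basis of $\bigcup_s\Phi(s)$ and divide by $\sqrt d$. The new measures are rows of $P$ multiplied by $\sqrt d$, so they are positive and $B(\mu)\le d$. This procedure inspects every state. The next section shows that its benefit cannot be obtained cheaply in any other way.

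## 3 Lower Bound Construction and Analysis

Let $d\ge16$ and $S\ge2$, and suppose $T\ge d^2KH$, where
$$K=1\vee\Big\lfloor\min\Big\{\frac d8,\ \frac S{16(Q+1)},\ \frac{\log B}{3\log T}\Big\}\Big\rfloor.\tag{2}$$
Set
$$m=d-3K,\quad n=\Big\lfloor\frac T{4K}\Big\rfloor,\quad\rho=\frac1{2n},\quad\Delta=\frac m{17}\sqrt{\frac K{HT}},\quad p=\frac12\Big(\frac1H-\Delta-\rho\Big),\quad\epsilon=T^{-3}.$$
Then $m\ge d/2$, $n\ge T/(8K)$, and
$$\Delta,\rho\le\frac1{8H},\qquad\frac3{8H}\le p\le\frac1{2H},\qquad1-\rho-p-\Delta\ge\frac38.\tag{3}$$

### 3.1 Nested Hard Instances

The actions are $\mathcal A=\{-1,1\}^m$. There are $K$ phases. Phase $j$ has a state $x_j$ with reward $0$, a state $y_j$ with reward $1$, and an unknown vector $\alpha_j\in\{\pm\Delta/m\}^m$. We start at $x_1$ and put $x_{K+1}=x_K$. The dynamics we aim for are
$$\begin{aligned}
\bar P(\cdot|x_j,a)&=\bar\nu_j+\langle a,\alpha_j\rangle(\delta_{y_j}-\delta_{x_j}),&\bar\nu_j&=\rho\delta_{x_{j+1}}+p\delta_{y_j}+(1-\rho-p)\delta_{x_j},\\
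\bar P(\cdot|y_j,a)&=\chi_j,&\chi_j&=\rho\delta_{x_{j+1}}+p\delta_{x_j}+(1-\rho-p)\delta_{y_j}.
\end{aligned}$$
A phase lasts on the order of $T/K$ steps and should cost regret of order $m\sqrt{HT/K}$.

Giving each phase its own action coordinates would take dimension $Km$. We instead let all phases share $m$ coordinates, at different scales. With blocks of sizes $K,K,m,K$, define
$$\varphi(y_j,a)=\tfrac12(0,\mathbf e_j,0,0),\qquad
\varphi(x_j,a)=\tfrac12\Big(\mathbf e_j,\ 0,\ \frac{\epsilon^{K-j}}{\sqrt m}\,a,\ \frac{\epsilon^{K-j}}{\sqrt K}\sum_{k<j}\langle a,\alpha_k\rangle\mathbf e_k\Big).$$
Through the shared block, $\alpha_k$ affects phase $j$ with weight $\epsilon^{k-j}$. For $k>j$ this effect is negligible. For $k<j$ it is huge, but a single coordinate of the last block cancels it. The features of $x_j$ depend only on $\alpha_1,\dots,\alpha_{j-1}$.

Let $\bar\alpha_j=\sum_{k\ge j}\epsilon^{k-j}\alpha_k$. The actual kernel is $P(\cdot|y_j,a)=\chi_j$ and
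$$P(\cdot|x_j,a)=\nu_j+\sum_{k\ge j}\epsilon^{k-j}\langle a,\alpha_k\rangle(\delta_{y_k}-\delta_{x_k}),\tag{4}$$
where
$$\nu_j=\bar\nu_j+(\Delta-\|\bar\alpha_j\|_1)(\delta_{y_j}-\delta_{x_j})+\Delta\sum_{k>j}\epsilon^{k-j}(\delta_{x_k}+\delta_{y_k}-\delta_{x_j}-\delta_{y_j}).$$
The first correction to $\bar\nu_j$ makes the optimal gain equal in all phases. The second keeps the probabilities nonnegative.

Finally we hide the informative states. The states $x_1,y_1,\dots,y_K$ have fixed labels in $\mathcal S$. The states $x_2,\dots,x_K$ receive distinct labels chosen uniformly from the rest. Every other label is a *decoy* with the features, reward and transitions of $x_1$. If $S=\infty$, we carry out the construction within $16K(Q+1)$ labels and make all others decoys.

**Lemma 2.** *Every instance satisfies Assumption 2 with $B(\mu)\le B$. Corresponding rows of $P$ and $\bar P$ are within $\epsilon$ in total variation distance.*

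### 3.2 Regret Analysis

Call a pair $(t,i)$ a *mistake* if $s_t=x_j$ and $a_{t,i}\ne\mathrm{sgn}(\alpha_{j,i})$ for some $j$. Let $N$ be the number of mistakes.

**Lemma 3.** *Every instance satisfies Assumption 1 with $\mathrm{sp}(v^*)=H$, and $\mathbb E R_T\ge(H\Delta/m)\,\mathbb EN$.*

**Lemma 4.** *If the $\alpha_j$ and the labels are independent and uniform, every $Q$-learner has $\mathbb EN\ge mT/500$.*

The three lemmas are proved in Appendix A. Together they give an average regret of at least $H\Delta T/500=m\sqrt{KHT}/8500$, which proves our main result.

**Theorem 5.** *Let $d\ge16$, $S\ge2$ and $T\ge d^2KH$, with $K$ as in (2). For every $Q$-learner there is an MDP with $S$ states that satisfies Assumptions 1 and 2, has $\mathrm{sp}(v^*)=H$ and $B(\mu)\le B$, and gives*
$$\mathbb ER_T\ge\frac{d\sqrt{KHT}}{17000}.$$
*In particular, if $B=\infty$, $S\ge2d(Q+1)$ and $T\ge d^3H$, then $\mathbb ER_T\ge c\sqrt{d^3HT}$.*

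Take $H=1$ and $T=d^3$. It follows that, under Assumptions 1 and 2 alone, no algorithm with black-box features and running time independent of $S$ has regret $Hd\sqrt T\,\mathrm{polylog}(d,H,T)$.

## 4 Algorithm Design and Analysis

We now show that Theorem 5 is tight. We may assume $T\ge2\vee d^2H$, since otherwise $R_T\le T\le d\sqrt{HT}$.

### 4.1 Testing Candidates on Blocks

If $S<\infty$, the learner begins by inspecting $Q$ independent uniform states. Let $\Phi_0$ consist of their features, together with $\mathbf e_1/B,\dots,\mathbf e_d/B$ if $B<\infty$. Let $\Phi_t=\Phi_0\cup\Phi(s_1)\cup\dots\cup\Phi(s_t)$. For every bounded $v$,
$$\|w(v)\|_{\Phi_t}\le\|v\|_\infty.\tag{5}$$

A *candidate* is a pair $f=(w,J)\in\mathbb R^d\times[0,1]$. It defines
$$g_f(s,a)=\mathrm{Clip}(\langle\varphi(s,a),w\rangle;1,h-1),\qquad v_f(s)=\max_a\{r(s,a)-J+g_f(s,a)\}\in[0,h].$$
Let $\mathcal C_f$ be the set of states at which the clipping changes the value of some action. We call $f$ *valid at time $t$* if $\|w\|_{\Phi_0}\le h$ and $s_1,\dots,s_t\notin\mathcal C_f$. Its observed and expected Bellman errors are
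$$\hat e_\tau(f)=g_f(s_\tau,a_\tau)-v_f(s_{\tau+1}),\qquad e_\tau(f)=g_f(s_\tau,a_\tau)-[Pv_f](s_\tau,a_\tau).$$
Both lie in $[-h,h]$. If $f$ is valid at time $t$, then by (5) the vector $\xi_f=w-w(v_f)$ satisfies
$$\|\xi_f\|_{\Phi_t}\le2h,\qquad e_\tau(f)=\langle\varphi_\tau,\xi_f\rangle\quad(\tau\le t).\tag{6}$$

Divide $[T]$ into $n=\lceil T/h\rceil$ *blocks* of $h$ steps, the last possibly shorter. Group the blocks into *epochs* of $n_0=\lceil\sqrt{T/H}/d\rceil$ blocks. For a direction $\xi$ and a step $\tau$ in block $I$, let
$$Y_\tau(\xi)=1\wedge\frac1h\sum_{\sigma\in I,\,\sigma\le\tau}|\langle\varphi_\sigma,\xi\rangle|,\qquad c_\tau(\xi)=\frac\eta h\,\mathrm{sgn}\langle\varphi_\tau,\xi\rangle\,Y_\tau(\xi),\qquad\eta=\frac1{100}.$$
The test statistic is
$$Z_t(f,\xi)=\sum_{\tau<t}\big(c_\tau(\xi)\hat e_\tau(f)-c_\tau(\xi)^2\hat e_\tau(f)^2\big).$$
The weights grow in magnitude within each block. This lets the variance terms telescope, so that a block behaves like one observation with noise of order $h$. The threshold is $L=C_0d\iota$ for a sufficiently large absolute constant $C_0$.

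> **Algorithm 1.** Block-tested optimism
>
> Form $\Phi_0$. For $t=1,\dots,T$:
>
> 1. If $t$ starts an epoch, or $t$ starts a block and the current $f$ is not valid at time $t$, then *plan*. That is, choose $f=(w,J)\in W(\Phi_t)\times\{0,\frac1T,\dots,1\}$ with the largest $J$ such that $f$ is valid at time $t$ and $Z_t(f,\xi)\le L$ for all $\xi\in W(\Phi_t)$. If there is none, take $f=(0,0)$.
> 2. Play $a_t\in\arg\max_a\{r(s_t,a)+g_f(s_t,a)\}$.

Ties are broken by a fixed rule. Given $\Phi_0$, the action $a_t$ is therefore a function of $s_1,\dots,s_t$, defined for every sequence of states.

### 4.2 A Potential Bound without Norms

The nets $W(\Phi_t)$ depend on the data and lie in no fixed ball, so the usual covering argument is unavailable. However, each is determined by $\Phi_0$ and $d$ visited states. The next lemma shows that dependence on one visited state costs only a logarithm. Let $\mathbb E_\tau$ denote integration over $s_{\tau+1}\sim P(\cdot|s_\tau,a_\tau)$.

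**Lemma 6.** *Fix $\Phi_0$ and $k\ge0$. Let $X_\tau(z)$ be a measurable function of $z\in\mathcal S^k$ and $s_1,\dots,s_{\tau+1}$. Suppose $X_\tau(z)\le1$ and $\mathbb E_\tau e^{X_\tau(z)}\le1$ for every $z$ and every history. With probability at least $1-\delta$, for all $t\le T$ and all $z\in\{s_1,\dots,s_t\}^k$,*
$$\sum_{\tau<t}X_\tau(z)\le k\log(2edT)+\log(T/\delta).$$

For positive semidefinite $M$ and $\Sigma$, define the *leverage*
$$\ell(M|\Sigma)=\lim_{\varepsilon\downarrow0}\mathrm{tr}\big(M(\Sigma+M+\varepsilon\,\mathrm{Id})^{-1}\big)\in[0,d].$$
It is nonincreasing in $\Sigma$. Any finite family satisfies
$$\sum_i\ell\Big(M_i\,\Big|\sum_{j\ne i}M_j\Big)\le d.\tag{7}$$
The *potential* of a sequence $0\preceq\Sigma_0\preceq\dots\preceq\Sigma_T$ is $\Gamma=\sum_{t=1}^T\ell(\Sigma_t-\Sigma_{t-1}|\Sigma_{t-1})$. It takes the place of the dimension in the eluder argument.

**Lemma 7.** *Let $\psi_j,\xi_j\in\mathbb R^d$ and nondecreasing times $t_j$ be given for at most $T$ indices $j$. Assume $\psi_j\psi_j^\top\preceq\Sigma_{t_j}$ and $\xi_j^\top\Sigma_{t_j}\xi_j\le R$, where $R\ge1$. Split the indices into consecutive groups of size at most $n'$. Suppose that, for some $q\in\{1,2\}$ and every $j$,*
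$$\sum_{i\text{ in groups before that of }j}(1\wedge|\langle\psi_i,\xi_j\rangle|)^q\le L'.$$
*Then for each $\varepsilon\in[1/T,1]$, at most $(L'\varepsilon^{-q}+n')D$ indices have $|\langle\psi_j,\xi_j\rangle|\ge\varepsilon$, where $D=C(d+\Gamma)\log(2RT)$.*

**Lemma 8.** *Fix a trajectory. If $F_1,\dots,F_T:\mathcal S\to[0,1]$ satisfy $\sum_{\tau<t}[PF_t](s_\tau,a_\tau)\le L'$ for every $t$, with $L'\ge1$, then $\sum_t[PF_t](s_t,a_t)\le CL'd\iota^2$.*

For the algorithm we take
$$\Sigma_t=d^4T\,M(\Phi_0)+\sum_{\tau\le t}M(s_\tau).\tag{8}$$

**Lemma 9.** *The potential of (8) satisfies $\mathbb E\Gamma\le Cd\kappa\iota^5$.*

In particular, $\mathbb E\Gamma\le Cd^2\iota^5$ with no inspections and no bound on $B(\mu)$. Lemma 6 is proved in Appendix B, and Lemmas 7–9 in Appendix C.

### 4.3 Regret Analysis

The guarantees of the test are collected below and proved in Appendix D.

**Lemma 10.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

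1. *Every planning call finds a feasible candidate, and it has $J\ge J^*$.*
2. *A candidate $f$ chosen at time $t$ satisfies $\sum_{I}\big(1\wedge\frac1h\sum_{\tau\in I}|e_\tau(f)|\big)^2\le CL$, where $I$ ranges over the blocks before $t$.*
3. *If the candidate $f$ used at time $t$ is valid at time $t$, then $\sum_{\tau<t}P(\mathcal C_f|s_\tau,a_\tau)\le2L$.*

Let $f_t=(w_t,J_t)$ be the candidate used at time $t$. It is constant on each block $I$, where we call it $f_I$. A step $t\in I$ is *active* if $f_I$ is valid at time $t$ and $\sum_{\tau\in I,\tau<t}|e_\tau(f_I)|\le h$. The active steps form an initial segment of each block, and whether $t$ is active is determined before $s_{t+1}$ is drawn. Put
$$E_I=\frac1h\sum_{t\in I\text{ active}}|e_t(f_I)|\le2.$$
Let $N_{\rm plan}$ count the planning calls, and let $N_{\rm cut}$ count the blocks with an inactive step.

Since $a_t$ is greedy, with $f=f_t$ we have
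$$J_t-r(s_t,a_t)=e_t(f)+\big([Pv_f](s_t,a_t)-v_f(s_{t+1})\big)+\big(v_f(s_{t+1})-v_f(s_t)\big).$$
The active steps split into at most $N_{\rm plan}+N_{\rm cut}$ intervals with a constant candidate. On each, the last term telescopes to at most $h$. The inactive steps contribute regret at most $hN_{\rm cut}$. Hence
$$R_T\le\underbrace{\sum_{t\text{ active}}(J^*-J_t)}_{(a)}+\underbrace{h(N_{\rm plan}+2N_{\rm cut})}_{(b)}+\underbrace{\sum_{t\text{ active}}\big([Pv_{f_t}](s_t,a_t)-v_{f_t}(s_{t+1})\big)}_{(c)}+\underbrace{h\sum_IE_I}_{(d)}.$$
Terms (a), (b) and (d) are always at most $CT$. The complement of $\mathcal E$ therefore adds at most $C$ to their expectations.

**Bounding (a).** On $\mathcal E$ this term is nonpositive, by Lemma 10(1).

**Bounding (b).** Let $N_{\rm inv}$ count the steps $t$ such that $f_t$ is valid at time $t$ and $s_{t+1}\in\mathcal C_{f_t}$. On $\mathcal E$, every block starts with a valid candidate. Each planning call inside an epoch is thus preceded by such a step in the previous block. Likewise, a block with an inactive step either contains such a step or has $E_I>1$. So
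$$N_{\rm plan}\le\lceil n/n_0\rceil+N_{\rm inv},\qquad N_{\rm cut}\le N_{\rm inv}+\sum_IE_I.$$
Let $F_t$ be the indicator of $\mathcal C_{f_t}$ if $f_t$ is valid at time $t$, and zero otherwise. Lemmas 10(3) and 8 give
$$\mathbb EN_{\rm inv}=\mathbb E\sum_t[PF_t](s_t,a_t)\le Cd^2\iota^3.$$
Therefore $\mathbb E(b)\le Ch(n/n_0+d^2\iota^3)+2\,\mathbb E(d)$.

**Bounding (c).** This is a sum of bounded martingale differences and has mean zero.

**Bounding (d).** On $\mathcal E$, let $t_I$ be the last active step of $I$, and put
$$\psi_I=\frac1h\sum_{t\in I\text{ active}}\mathrm{sgn}(e_t(f_I))\,\varphi_t,\qquad\xi_I=\xi_{f_I}.$$
By (6) and Lemma 1,
$$\langle\psi_I,\xi_I\rangle=E_I,\qquad\psi_I\psi_I^\top\preceq\Sigma_{t_I},\qquad\xi_I^\top\Sigma_{t_I}\xi_I\le8d^6h^2T.$$
A block $I'$ of an earlier epoch precedes the choice of $f_I$, and it satisfies $|\langle\psi_{I'},\xi_I\rangle|\le\frac1h\sum_{\tau\in I'}|e_\tau(f_I)|$. By Lemma 10(2), Lemma 7 applies with the epochs as groups, $q=2$ and $L'=CL$. With $D=C(d+\Gamma)\iota$,
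$$\sum_IE_I\le2\sum_I(1\wedge E_I)\le2+2n_0D+2\int_{1/T}^1\Big(n\wedge\frac{CLD}{\varepsilon^2}\Big)d\varepsilon\le C\big(\sqrt{nLD}+n_0D\big).$$

Combining the four bounds and using Jensen's inequality,
$$\mathbb ER_T\le Ch\big(\sqrt{nL\,\mathbb ED}+n_0\,\mathbb ED+n/n_0+d^2\iota^3\big).$$
Lemma 9 gives $\mathbb ED\le Cd\kappa\iota^6$, so the first term is at most $Cd\sqrt{\kappa HT}\,\iota^{7/2}$. Since $h\le6H$, $T\ge d^2H$ and $\kappa\le d$, each remaining term is at most $Cd\sqrt{HT}\,\iota^6$. We have proved the following.

**Theorem 11.** *Under Assumptions 1 and 2 with $B(\mu)\le B$, Algorithm 1 is a $Q$-learner with*
$$\mathbb ER_T\le C\,d\sqrt{\kappa HT}\,\log^6(2T).$$

The number $K$ in (2) satisfies $c\kappa/\log T\le K\le\kappa$, so the two theorems match.

**Corollary 12.** *Let $d\ge16$, $S\ge2$ and $T\ge d^2\kappa H$. Over MDPs with $S$ states that satisfy Assumptions 1 and 2 and have $B(\mu)\le B$, the minimax expected regret of $Q$-learners lies between $c\,d\sqrt{\kappa HT/\log T}$ and $C\,d\sqrt{\kappa HT}\log^6T$.*

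### 4.4 Computational Complexity

Exhaustive search finds the maximal bases and solves the planning problems in $(A(T+Q))^{\mathcal O(d)}$ arithmetic operations. For $Q=0$ this does not depend on $S$. Thus, for $B=\infty$ and $T\ge d^3H$, the optimal regret among algorithms with running time independent of $S$ is $\widetilde\Theta(\sqrt{d^3HT})$.

## 5 Conclusion

In average-reward linear MDPs with unnormalized features, not scanning the state space costs a factor $\widetilde\Theta(\sqrt d)$ in regret. The improvement proposed in [8] is therefore statistically possible when well-conditioned coordinates are supplied, and impossible for algorithms independent of $S$ when they are not. We do not know whether $\widetilde{\mathcal O}(\sqrt{d^3HT})$ can be reached in polynomial time without normalization. The corresponding trade-off for small action sets is also left open.

## A Nested Hard Instances

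### A.1 Proof of Lemma 2

We use $\sum_{k>j}\epsilon^{k-j}\le2\epsilon$, which gives $\big|\Delta-\|\bar\alpha_j\|_1\big|\le2\epsilon\Delta$.

The measure (4) has total mass one. For $k>j$, its masses at $x_k$ and $y_k$ are at least $\epsilon^{k-j}(\Delta-|\langle a,\alpha_k\rangle|)\ge0$. Its masses at $y_j$ and $x_j$ are at least $p-\Delta-4\epsilon\Delta$ and $1-\rho-p-\Delta-4\epsilon\Delta$. Both are positive by (3), so $P$ is a kernel. The difference between a row of $P$ and the corresponding row of $\bar P$ has $\ell_1$ norm at most $16\epsilon\Delta\le2\epsilon$.

Let $\sigma_k=\epsilon^{k-K}(\delta_{y_k}-\delta_{x_k})$, and define
$$\theta=2(0,\mathbf 1,0,0),\qquad\mu=2\Big((\nu_j)_{j\le K},\ (\chi_j)_{j\le K},\ \sqrt m\sum_{k\le K}\alpha_k\sigma_k,\ -\sqrt K(\sigma_1,\dots,\sigma_{K-1},0)\Big).$$
Then $\langle\varphi,\theta\rangle=r$ and $\langle\varphi(y_j,a),\mu\rangle=\chi_j$. Also
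$$\langle\varphi(x_j,a),\mu\rangle=\nu_j+\epsilon^{K-j}\sum_{k\le K}\langle a,\alpha_k\rangle\sigma_k-\epsilon^{K-j}\sum_{k<j}\langle a,\alpha_k\rangle\sigma_k,$$
which equals (4).

We have $\|\varphi\|_2^2\le3/4$ and $\|\theta\|_2^2=4K\le d$. Each $\sigma_k$ has total mass zero, so $\|\mu(\mathcal S)\|_2^2=8K\le d$. This proves (1).

If $K=1$, then $B(\mu)^2=8+16\Delta^2\le d\le B^2$. If $K\ge2$, each coordinate of $\mu$ has total variation at most $4\sqrt d\,\epsilon^{1-K}$. Then $B(\mu)\le4d\,\epsilon^{1-K}\le T^{3K}\le B$ by (2). ∎

### A.2 Proof of Lemma 3

Let $v^*$ equal $H$ on $\{y_1,\dots,y_K\}$ and $0$ elsewhere, and let $J^*=H(p+\Delta)$. At $y_j$, the Bellman equation reads $J^*+H=1+H(1-\rho-p)$, which holds by the choice of $p$. At $x_j$, equation (4) gives
$$[Pv^*](x_j,a)=J^*-H\big(\|\bar\alpha_j\|_1-\langle a,\bar\alpha_j\rangle\big),$$
whose maximum over $a$ is $J^*$. Decoys behave like $x_1$. So Assumption 1 holds.

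Each $\bar\alpha_{j,i}$ has the sign of $\alpha_{j,i}$ and magnitude at least $\Delta/(2m)$. Each mistake thus contributes at least $H\Delta/m$ to the nonnegative gap $J^*+v^*(s)-r(s,a)-[Pv^*](s,a)$. The expected regret equals the expected sum of the gaps plus $\mathbb Ev^*(s_{T+1})-v^*(s_1)$, and this last quantity is nonnegative. ∎

### A.3 Proof of Lemma 4

Run the learner with transitions drawn from $\bar P$, leaving the features unchanged. By Lemma 2, this changes the law of the interaction by at most $T\epsilon$ in total variation distance. Since $N\le mT$, it changes $\mathbb EN$ by at most $m/T$. As $T\ge256$, it suffices to prove $\mathbb EN\ge mT/448$ under $\bar P$.

**Long phases.** We generate $\bar P$ by tossing an independent coin with head probability $\rho$ at every step. Heads sends phase $j$ to $x_{j+1}$. On tails, $x_j$ moves to $y_j$ with probability $(p+\langle a,\alpha_j\rangle)/(1-\rho)$, and $y_j$ moves to $x_j$ with probability $p/(1-\rho)$. Otherwise the state is unchanged.

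Let $\tau_k$ be the first time in phase $k$, and call $\{\tau_k,\dots,\tau_k+n-1\}$ its *window*. Call the phase *long* if its window lies in $[T]$ and the first $n-1$ coins of the window are tails. Since $\mathbb E(\tau_k-1)=2n(k-1)$ and $T\ge4Kn$, Markov's inequality puts the window in $[T]$ with probability at least $1/2$. Independently, its coins are tails with probability at least $1-n\rho=1/2$. So each phase is long with probability at least $1/4$.

Now fix coins for which phase $k$ is long. Fix also the labels of $x_2,\dots,x_k$, a coordinate $i$, and parameters $\alpha,\alpha'$ that differ only in that $\alpha_{k,i}>0>\alpha'_{k,i}$. Consider the learner's transcript through its last action in the window. We claim that its two laws are within $2/7$ in total variation distance.

**Inspections.** Define a *masked* experiment in which inspections of $x_{k+1},\dots,x_K$ return the features of a decoy. If $k=K$, nothing changes. Otherwise $K\ge2$, and so $S\ge16K(Q+1)$. The masked transcript is independent of the labels of these states, each of which is uniform over at least $S-2K$ labels. One of them is inspected with probability at most $KQ/(S-2K)\le1/14$. The two experiments agree until that happens. Masking therefore changes each law by at most $1/14$.

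**Transitions.** No feature shown in the masked experiment depends on $\alpha_k$. The two masked laws differ only through at most $n$ transitions out of $x_k$. For Bernoulli laws, $\mathrm{KL}(\beta\|\beta')\le(\beta-\beta')^2/(\beta'(1-\beta'))$. By (3), each such transition contributes at most
$$\frac{(2\Delta/m)^2}{(p-\Delta)(1-\rho-p-\Delta)}\le\frac{43H\Delta^2}{m^2}.$$
The chain rule bounds the total divergence by $43/(4\cdot17^2)<2/49$. By Pinsker's inequality the masked laws are within $1/7$. Adding the two masking errors proves the claim.

**Counting mistakes.** Let $\pi_t$ be the probability under $\alpha$ of being at $y_k$ at a time $t$ of the window. Put $\beta_0=p/(1-\rho)$ and $\beta_1=(p+\Delta)/(1-\rho)$. Then
$$\pi_{\tau_k}=0,\qquad\pi_{t+1}\le(1-\beta_0-\beta_1)\pi_t+\beta_1,\qquad\beta_0+\beta_1\le1.$$
By induction, $\pi_t\le(p+\Delta)/(2p+\Delta)\le4/7$.

Let $N^\pm\le n$ count the steps of the window spent at $x_k$ with $a_{t,i}=\pm1$. The claim gives
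$$\mathbb E_\alpha N^-+\mathbb E_{\alpha'}N^+\ge\mathbb E_\alpha(N^-+N^+)-\frac{2n}7\ge\frac n7.$$
After averaging over the parameters and labels, a long phase has at least $n/14$ expected mistakes in each coordinate. Summing over $k$ and $i$ yields $\mathbb EN\ge Kmn/56\ge mT/448$. ∎

## B Concentration Inequalities

### B.1 Proof of Lemma 6

From the bounded set of all features, choose a basis of its span whose volume is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Let $\nu$ be the average of the rows of $P$ that correspond to the basis. Then
$$P(\cdot|s,a)\le2d\,\nu\quad\text{for all }(s,a).$$

Fix $t$ and $(i_1,\dots,i_k)\in[t]^k$. Let $\mathcal I=\{i_1,\dots,i_k\}\setminus\{1\}$ and
$$U=\exp\Big(\sum_{\tau<t,\ \tau+1\notin\mathcal I}X_\tau(s_{i_1},\dots,s_{i_k})\Big).$$
Write $\mathbb EU$ as an iterated integral over $s_2,\dots,s_t$. For each $i\in\mathcal I$, bound the kernel that generates $s_i$ by $2d\,\nu$. Since $\nu$ does not depend on the history, Tonelli's theorem moves these integrals to the outside.

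With $(s_i)_{i\in\mathcal I}$ fixed, the argument $z$ is a constant. Integrate out the other states from last to first. Each integration gives a factor of at most one, because the hypothesis holds for every history. Hence $\mathbb EU\le(2d)^k$.

Apply Markov's inequality and a union bound over the at most $T^{k+1}$ choices of $t$ and indices. The omitted terms add at most $k$, which gives the stated bound. ∎

### B.2 Two Admissible Choices

We apply Lemma 6 to two kinds of variables.

* $X=x-x^2$, where $|x|\le1/2$ and $\mathbb E_\tau x=0$. The hypothesis holds because $e^{x-x^2}\le1+x$.
* $X=\frac12P(G|s_\tau,a_\tau)-\mathbb 1\{s_{\tau+1}\in G\}$ for a set $G=G(z)$. The hypothesis holds because $\mathbb E_\tau e^{-\mathbb 1\{s_{\tau+1}\in G\}}\le1-\frac12P(G|s_\tau,a_\tau)$.

## C Potential Bounds

### C.1 Proof of Lemma 7

Process the indices with $|\langle\psi_j,\xi_j\rangle|\ge\varepsilon$ in order. Put $j$ in a bucket that contains no member of its group and satisfies $\sum_{i\in\text{bucket}}(1\wedge|\langle\psi_i,\xi_j\rangle|)^q<\varepsilon^q$. Open a new bucket only if none qualifies.

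At most $n'-1$ buckets fail the first condition, and at most $L'\varepsilon^{-q}$ others fail the second. So at most $L'\varepsilon^{-q}+n'$ buckets are opened. Since $\varepsilon\le1$, no term of an accepted sum is truncated. Every member $j$ of a bucket therefore satisfies
$$\sum_{i\in\text{bucket},\ i<j}\langle\psi_i,\xi_j\rangle^2\le\varepsilon^2.\tag{9}$$
It remains to show that a bucket has at most $D$ members.

Add the same positive multiple of the identity to every $\Sigma_t$, small enough that $\xi_j^\top\Sigma_{t_j}\xi_j\le2R$ for all $j$. This does not increase $\Gamma$. Put $\omega=1/(2RT^2)$ and $\Lambda=1+T/\omega\ge3$.

Let $\Sigma$ run through $\Sigma_0,\dots,\Sigma_T$, and start from $G=0$. At stage $t_j$, add $\psi_j\psi_j^\top$ to $G$, taking the members $j$ of the bucket in order. Throughout, $G\preceq T\Sigma$, so
$$\Psi=\log\det(G+\omega\Sigma)-\log\det(\omega\Sigma)\in[0,d\log\Lambda].$$

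Just before $j$ is added, (9) gives $\xi_j^\top(G+\omega\Sigma)\xi_j\le2\varepsilon^2$. By Cauchy–Schwarz, $\psi_j^\top(G+\omega\Sigma)^{-1}\psi_j\ge1/2$. Adding $j$ thus raises $\Psi$ by at least $\log(3/2)$.

Now suppose $\Sigma$ increases by $M$, and let $\lambda_i$ be the eigenvalues of $\Sigma^{-1}M$. Since $G+\omega\Sigma\preceq\omega\Lambda\Sigma$, the value of $\Psi$ falls by at most
$$\sum_i\log\frac{1+\lambda_i}{1+\lambda_i/\Lambda}\le\sum_i(\lambda_i\wedge\log\Lambda)\le2\log\Lambda\sum_i\frac{\lambda_i}{1+\lambda_i}=2\,\ell(M|\Sigma)\log\Lambda.$$
The bucket therefore has at most $(d+2\Gamma)\log\Lambda/\log(3/2)\le D$ members. ∎

### C.2 Proof of Lemma 8

Apply Lemma 7 with $\psi_t=\varphi_t$, $\xi_t=w(F_t)$, $q=n'=1$, and the constant sequence $\Sigma_t=M(\{\varphi_1,\dots,\varphi_T\})$. Its potential is zero. Since $\langle\varphi_\tau,\xi_t\rangle\in[0,1]$ for all $\tau$ and $t$, Lemma 1 allows $R=d^2$. Thus
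$$\sum_t[PF_t](s_t,a_t)\le1+Cd\iota\int_{1/T}^1(L'/\varepsilon+1)\,d\varepsilon\le CL'd\iota^2.\qquad∎$$

### C.3 Proof of Lemma 9

We prove one bound for each term in the minimum that defines $\kappa$.

**The bound $Cd^2\iota^5$.** Fix $t$ and $1\le j\le\lceil\log_2T\rceil$. We first find $\mathcal K\subseteq[t]$ with $|\mathcal K|\le2^{j+1}(1+\log_2T)$ such that
$$\ell\Big(M(s_\tau)\,\Big|\sum_{i\in\mathcal K}M(s_i)\Big)\le d2^{-j}\quad\text{for all }\tau\in[t]\setminus\mathcal K.\tag{10}$$
Start with $\mathcal K$ empty, and let $\mathcal U$ be the set of indices that violate (10). If $|\mathcal U|\le2^{j+1}$, add all of $\mathcal U$ to $\mathcal K$ and stop.

Otherwise, choose a uniform subset of $\mathcal U$ of size $2^{j+1}$. By (7) and symmetry, a further uniform element of $\mathcal U$ has expected leverage less than $d2^{-j-1}$ against this subset. By Markov's inequality, some subset leaves at most half of the other elements with leverage above $d2^{-j}$. Add that subset to $\mathcal K$ and repeat. Leverage is monotone, so $|\mathcal U|$ at least halves in each round. This gives (10) with the stated size.

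Condition on $\Phi_0$. For every $j$ and every $k\le T$, apply Lemma 6 with $\delta=1/(2T^3)$ to the sets
$$G(z)=\Big\{s:\ \ell\Big(M(s)\,\Big|\sum_{i\le k}M(z_i)\Big)>d2^{-j}\Big\}.$$
All these applications succeed together with probability at least $1-1/T$.

Let $F_t(s)=\ell(M(s)|\Sigma_t)/d$ and $z=(s_i)_{i\in\mathcal K}$. By monotonicity, $G(z)$ contains $\{F_t>2^{-j}\}$. By (10), $G(z)$ is visited at most $|\mathcal K|$ times up to time $t$. Hence, for all $t$ and $j$,
$$\sum_{\tau<t}P(F_t>2^{-j}\,|\,s_\tau,a_\tau)\le C2^j\iota^2.$$
Since $F_t\le1/T+\sum_j2^{1-j}\mathbb 1\{F_t>2^{-j}\}$, we get $\sum_{\tau<t}[PF_t](s_\tau,a_\tau)\le C\iota^3$.

Lemma 8 now bounds $\sum_t[PF_t](s_t,a_t)$ by $Cd\iota^5$. On the failure event this sum is at most $T$. As $F_t$ is determined before $s_{t+1}$ is drawn,
$$\mathbb E\Gamma\le d+d\,\mathbb E\sum_{t<T}[PF_t](s_t,a_t)\le Cd^2\iota^5.$$

**The bound $d+CdS\iota/(Q+1)$, for $S<\infty$.** Let $k(s)$ count the vectors of the maximal basis of $\Phi_0\cup\Phi(s)$ that lie outside $\Phi_0$. Take $s$ uniform and independent of the $Q$ inspected states. The basis is a symmetric function of these $Q+1$ samples, and each basis vector is supplied exclusively by at most one of them. Thus $\mathbb Ek(s)\le d/(Q+1)$, and $\mathbb E\sum_{s\in\mathcal S}k(s)\le dS/(Q+1)$.

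If $\xi$ is orthogonal to these $k(s)$ vectors, Lemma 1 gives $\|\xi\|_{\Phi(s)}\le d\|\xi\|_{\Phi_0}$. Hence $\xi^\top M(s)\xi\le\xi^\top\Sigma_0\xi/T$.

Suppose time $t$ is the $i$-th visit to $s$. Then $\Sigma_t\succeq\Sigma_0+iM(s)$, so all eigenvalues of $(\Sigma_t+\varepsilon\,\mathrm{Id})^{-1}M(s)$ are at most $1/i$. By the Courant–Fischer theorem, all but $k(s)$ of them are at most $1/T$. Summing over the visits gives
$$\Gamma\le d+(1+\log T)\sum_sk(s).$$

**The bound $d\log(1+B^2)$, for $B<\infty$.** Lemma 1 gives $M(\Phi_0)\succeq\mathrm{Id}/(dB^2)$ and $M(s)\preceq d^2\,\mathrm{Id}$. Thus $\Sigma_T\preceq(1+B^2)\Sigma_0$. Using $\lambda/(1+\lambda)\le\log(1+\lambda)$,
$$\Gamma\le\log\det\Sigma_T-\log\det\Sigma_0\le d\log(1+B^2).$$

The smallest of the three bounds is at most $Cd\kappa\iota^5$. ∎

## D Proof of Lemma 10

Shift $v^*$ so that its values lie in $[2,h-2]$, and put $f^*=(w(v^*),J^*)$. Then $g_{f^*}=Pv^*$, $v_{f^*}=v^*$ and $e_\tau(f^*)=0$.

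For a candidate $f$ and a direction $\xi$, which we suppress from the notation, let
$$U_\tau=h-g_f(s_\tau,a_\tau),\qquad V_\tau=h-v_f(s_\tau),\qquad c'_\tau=c_\tau+10c_\tau^2U_\tau.$$
Since $|c_\tau|\le\eta/h$, we have $|c'_\tau|\le1.1|c_\tau|$.

**The event $\mathcal E$.** Condition on $\Phi_0$. For $z\in\mathcal S^d$, let $W_z=W(\Phi_0\cup\Phi(z_1)\cup\dots\cup\Phi(z_d))$. For each $t'\le t$, the net $W(\Phi_{t'})$ equals $W_z$ for some $z\in\{s_1,\dots,s_t\}^d$. Through their grid values, the elements of all the $W_z$ are indexed by one fixed set of size $(4hdT+1)^d$.

Apply Lemma 6 with $k=d$ and the choices of Appendix B.2. Take a union bound over the indices of $w$ and $\xi$ and over $J$. If $C_0$ is large enough, then with probability at least $1-1/T$ the following hold for all $t\le T$, $z\in\{s_1,\dots,s_t\}^d$, $f\in W_z\times\{0,\frac1T,\dots,1\}$ and $\xi\in W_z$:
$$Z_t(f^*,\xi)\le L-1,\tag{11}$$
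$$\sum_{\tau<t}\big(c'_\tau(e_\tau-\hat e_\tau)-(c'_\tau)^2(e_\tau-\hat e_\tau)^2\big)\le L,\tag{12}$$
$$\sum_{\tau<t}\big(\tfrac12P(\mathcal C_f|s_\tau,a_\tau)-\mathbb 1\{s_{\tau+1}\in\mathcal C_f\}\big)\le L.\tag{13}$$
Call this event $\mathcal E$. Part 3 follows at once from (13).

**Part 1.** By (5) and Lemma 1, some $\bar w\in W(\Phi_t)$ has $\|\bar w-w(v^*)\|_{\Phi_t}\le1/T$. Round $J^*$ up to a grid value $\bar J$. The candidate $\bar f=(\bar w,\bar J)$ is valid at time $t$, and $|\hat e_\tau(\bar f)-\hat e_\tau(f^*)|\le3/T$ for $\tau<t$.

The function $x-x^2$ is $2$-Lipschitz on $[-1/2,1/2]$. Therefore $|Z_t(\bar f,\xi)-Z_t(f^*,\xi)|\le6\eta/h\le1$. By (11), $\bar f$ is feasible, so the chosen candidate has $J\ge\bar J\ge J^*$.

**Part 2.** Let $f$ be chosen at time $t$. By (6) and Lemma 1, there is $\xi\in W(\Phi_t)$ such that $y_\tau=\langle\varphi_\tau,\xi\rangle$ satisfies $|y_\tau-e_\tau|\le1/T$ for $\tau<t$. All sums below run over the steps or blocks before $t$.

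We have
$$(c'_\tau)^2(e_\tau-\hat e_\tau)^2\le4c_\tau^2\hat e_\tau^2+4hc_\tau^2|e_\tau|,\qquad c'_\tau e_\tau\ge c_\tau e_\tau-10hc_\tau^2|e_\tau|.$$
Insert these in (12). Since $f$ passed the test, $\sum c_\tau\hat e_\tau\le L+\sum c_\tau^2\hat e_\tau^2$. Together these give
$$\sum_\tau\big(c_\tau e_\tau-14hc_\tau^2|e_\tau|\big)\le2L+5\sum_\tau c_\tau^2\big(\hat e_\tau^2+2U_\tau\hat e_\tau\big).\tag{14}$$
Let $Y_I$ be the value of $Y_\tau$ at the end of block $I$.

We first bound the right side of (14). Whatever action was played, $v_f(s_\tau)\ge g_f(s_\tau,a_\tau)-1$. Hence $0\le V_\tau\le U_\tau+1\le h$. Since $\hat e_\tau=V_{\tau+1}-U_\tau$,
$$\hat e_\tau^2+2U_\tau\hat e_\tau=V_{\tau+1}^2-U_\tau^2\le V_{\tau+1}^2-V_\tau^2+2h.$$
Within a block, $c_\tau^2$ is nondecreasing and ends at $(\eta Y_I/h)^2$. Summation by parts gives
$$\sum_{\tau\in I}c_\tau^2\big(V_{\tau+1}^2-V_\tau^2+2h\big)\le(\eta Y_I/h)^2(h^2+2h^2)=3\eta^2Y_I^2.$$

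On the left side of (14), replacing $e_\tau$ by $y_\tau$ changes the sum by at most $1$. We have $c_\tau y_\tau=|c_\tau||y_\tau|$. We also have $|y_\tau|/h\ge Y_\tau-Y_{\tau-1}$, where $Y_{\tau-1}$ is read as $0$ at the start of a block. Hence
$$\sum_{\tau\in I}\big(c_\tau y_\tau-14hc_\tau^2|y_\tau|\big)\ge(1-14\eta)\,\eta\sum_{\tau\in I}Y_\tau(Y_\tau-Y_{\tau-1})\ge0.43\,\eta Y_I^2.$$

Substituting both estimates in (14) gives $(0.43-0.15)\,\eta\sum_IY_I^2\le2L+1$. Finally, $1\wedge\frac1h\sum_{\tau\in I}|e_\tau|$ differs from $Y_I$ by at most $1/T$. This proves Part 2. ∎
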